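# Fairwashing Projected Explanations with Two Redundant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting a gradient explanation onto the tangent space of the data manifold makes it depend only on the classifier's behavior on the data. Anders et al. (2020) proposed this as a defence against fairwashing. But whoever supplies the classifier often supplies the features too, and with them the tangent space. We determine how much control this gives. An arbitrarily small perturbation of *two* redundant features can steer the projected explanation of the remaining features towards any continuous field of tangential directions at an acute angle to the honest explanation. This holds uniformly over the data, in every dimension, and with all predictions unchanged. For $K$ class scores, we characterize the approachable explanations by one matrix inequality and show that $K+1$ features suffice while $K$ do not. Matching a generic target exactly instead requires at least as many features as the manifold has dimensions. Finally, we show that no other way of choosing a tangential explanation is immune to redundant features.

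## 1 Introduction

An explanation can support an audit only if the audited party cannot choose it freely. Anders et al. (2020) showed that common explanation methods fail this test. In their example, a bank discriminates by gender and appends a redundant feature, the taxes paid on the applicant's income. The data then lies on a submanifold, and the classifier's gradient normal to it can be set at will.

Their remedy is the tangent-space-projected (tsp) explanation, which discards the normal part. Two classifiers that agree on the data manifold have the same tsp-gradient.

This guarantee compares two classifiers on one manifold. The bank, however, began by changing the manifold. We therefore ask: *which tsp-explanations can be produced through redundant features alone, and how many such features does it take?*

A count of equations suggests that many are needed. On a $d$-dimensional manifold, prescribing one explanation imposes $d$ differential equations, and each feature supplies one unknown function. This count is correct for an exact match. Yet once any positive error is tolerated, two features suffice.

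Our contributions are the following:

- We characterize the tsp-explanations of $K$ class scores that can be approached by arbitrarily small perturbations of $K+1$ redundant features (Theorem 2).
- We prove that $K+1$ is optimal (Theorem 3), and that exact matching generically requires at least $Kd-\binom K2$ features (Theorem 4).
- We show that redundant features can make any tangential explanation nearly orthogonal to the tsp-gradient of the original data, even if the explanation method knows the data distribution (Theorem 5).

### 1.1 Related Works

Our starting point is Anders et al. (2020), from whom we take tsp-explanations, the use of redundant features, and the credit example. Their attack controls the normal components of an explanation. Ours controls the tangential components, which their defence retains. The data manifold also underlies the methods and analyses of Frye et al. (2021), Bordt et al. (2022) and Zaher et al. (2024).

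Several attacks change the data instead of the model. Dombrowski et al. (2019) perturb an input and exploit the curvature of the classifier. Our attack works even for a linear classifier that ignores the perturbed features. Baniecki & Biecek (2022) and Laberge et al. (2023) manipulate the background data of SHAP. The closest threat model is that of Hwang et al. (2025), who show experimentally that re-encoding a protected feature can lower its SHAP value. Amoroso et al. (2026) observe that explanations depend on the metric used to compare data. To our knowledge, neither the attainable tsp-explanations nor the number of features needed to attain them has been determined before.

Our technique is convex integration (Nash, 1954; Kuiper, 1955; Gromov, 1986; Spring, 1998). The Nash–Kuiper theorem prescribes a whole metric and needs more than $d$ functions. The closest geometric result is due to Datta (2010), following observations of Gromov. It prescribes the metric *within* a rank-$K$ subbundle using $K+1$ functions, starting from a map that is strictly short and immersive on the subbundle. Step 1 of our main proof is an approximate version of this result without the rank and immersion hypotheses. It does not yet control gradients, which also depend on the inner products between the subbundle and all other directions. Controlling these without further functions, in Step 2, is the main new ingredient.

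### 1.2 Explanation Methods

Let $S\subset\mathbb R^D$ be a smooth, properly embedded submanifold of dimension $d\le D$. Let $P$ be the orthogonal projector onto $T_xS$, and let $X\subset S$ be the compact set on which explanations are audited. We usually suppress the dependence on $x$. The symbol $\|\cdot\|$ denotes the operator norm and $\succeq$ the semidefinite order.

For a smooth classifier $g:\mathbb R^D\to\mathbb R^K$, the tsp-gradients of its $K$ scores are the columns of
$$U=P\,\nabla g\in\mathbb R^{D\times K}.$$

**Redundant features:** A smooth map $\phi:\mathbb R^D\to\mathbb R^k$ defines $k$ redundant features and the data manifold
$$S_\phi=\{(x,\phi(x)):x\in S\}\subset\mathbb R^{D+k}.$$
We consider any smooth classifier $\tilde g$ with $\tilde g(x,\phi(x))=g(x)$ on $S$, for instance one that ignores the redundant features. Every individual thus receives the same scores for every $\phi$. We write $M_\phi=d\phi\,P\in\mathbb R^{k\times D}$.

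**Lemma 1.** *Let $M=M_\phi$. The tsp-gradient of $\tilde g$ on $S_\phi$ has the components*
$$V_\phi=(1+M^TM)^{-1}U,\qquad W_\phi=MV_\phi$$
*on the original and redundant features respectively. In particular,*
$$M^TW_\phi=U-V_\phi,\qquad W_\phi^TW_\phi=V_\phi^T(U-V_\phi).\tag{1}$$
*For all matrices $V',W'$ of the same shapes,*
$$\|V_\phi-V'\|\le\|U-V'-M^TW'\|+\tfrac12\|W'-MV'\|.\tag{2}$$

**Proof:** The tangent vectors of $S_\phi$ are $(z,Mz)$ with $z\in T_xS$. The derivative of $\tilde g$ along such a vector is $z^TU$. Hence the projected gradient $(V,MV)$ is determined by $z^T(1+M^TM)V=z^TU$ for all $z\in T_xS$. Since $M^T$ maps into $T_xS$, the formulas and (1) follow. For (2), write
$$(1+M^TM)(V_\phi-V')=(U-V'-M^TW')+M^T(W'-MV'),$$
and use $\|(1+M^TM)^{-1}\|\le1$ and $\|(1+M^TM)^{-1}M^T\|\le\frac12$. $\square$

It will be essential that the constants in (2) do not depend on $M$.

## 2 Manipulation of TSP-Explanations

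### 2.1 Mathematical Background

A small function that oscillates quickly can have a large derivative. The following theorem lets us prescribe the values through which this derivative oscillates. By a *path* we mean a continuous map $\gamma:X\times[0,1]\to\mathbb R^k$ with $\int_0^1\gamma(x,s)\,ds=0$ for all $x$.

**Theorem 1.** *Let $\gamma$ be a path, let $\theta:X\to\mathbb R^D$ be continuous, and let $\delta>0$. There are a smooth $\xi:\mathbb R^D\to\mathbb R^k$ and a continuous $a:X\to[0,1]$ such that, on $X$,*
$$|\xi|\le\delta,\qquad\|d\xi-\gamma(x,a(x))\,\theta^T\|\le\delta.$$

This is a version of the basic step of convex integration. Appendix A.1 proves it in the form stated, in which $\theta$ need not be a gradient.

We call the replacement $\phi\to\phi+\xi$ a *corrugation along $\theta$* with tolerance $\delta$. If $\theta$ is tangent to $S$, it changes $M_\phi$ by $\gamma(x,a(x))\theta^T$, up to an error of norm at most $\delta$.

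We also need a fact about continuous matrix fields $Y:X\to\mathbb R^{(K+1)\times K}$. In a *move*, we choose a path $\gamma$ and a continuous $t:X\to\mathbb R^K$. We are then handed a continuous $a:X\to[0,1]$ and replace $Y$ by $Y+\gamma(x,a(x))t^T$. Appendix A.2 shows:

**Lemma 2.** *If $\|Y\|<1$ on $X$, then $K$ moves suffice to reach $Y^TY=1$ on $X$, whichever functions $a$ are handed to us.*

### 2.2 Feature Manipulation: Theory

**Assumption:** The honest data manifold is $S_\psi$ for a smooth $\psi:\mathbb R^D\to\mathbb R^k$. The adversary may replace $\psi$ by a uniformly close map $\phi$.

The features $\psi$ could be taxes, or pixels that are determined by the rest of an image. The case $\psi=0$ amounts to appending new features of tiny amplitude. Nothing is assumed about the ratio $d/D$.

**Definition 1.** *A target is a continuous $V:X\to\mathbb R^{D\times K}$ with $PV=V$. It is* admissible *if $Q=V^T(U-V)$ is symmetric and*
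$$Q\succeq(M_\psi V)^T(M_\psi V)\quad\text{on }X.\tag{3}$$

To interpret this, let $\hat h=(V_\psi,W_\psi)$ be the honest tsp-explanation. Let $h^t=(V,M_\psi V)$ be the target viewed as tangent to $S_\psi$. Since $(h^t)^T\hat h=V^TU$, admissibility says that
$$(h^t)^T(\hat h-h^t)\ \text{ is symmetric and positive semidefinite.}\tag{4}$$
For $K=1$, this means that $h^t$ lies in the ball whose diameter is the segment from $0$ to $\hat h$.

**Theorem 2.**

*(a) Let $k=K+1$ and let $V$ be admissible. For every $\epsilon>0$ there is a smooth $\phi:\mathbb R^D\to\mathbb R^k$ with*
$$|\phi-\psi|\le\epsilon\quad\text{and}\quad\|V_\phi-V\|\le\epsilon\qquad\text{everywhere on }X.$$

*(b) Let $k$ be arbitrary and let $X$ be the closure of its interior in $S$. If such a $\phi$ exists for every $\epsilon>0$, then the target $V$ is admissible.*

**Proof:** We prove (a) here and (b) in Appendix A.3. By (2), we want features $\phi$ and an auxiliary field $W$ with $M_\phi V\approx W$ and $M_\phi^TW\approx U-V$. Starting from $\phi=\psi$, we use $K$ corrugations for each relation. All tolerances are at most $\epsilon/(2K)$, so that $|\phi-\psi|\le\epsilon$.

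*Preparation.* The rank of $V$ may vary, so we separate off its small singular values. Fix $\eta\in(0,1)$. For $i=1,2$, let $\Pi_i$ be the orthogonal projector onto the span of the eigenvectors of $V^TV$ with eigenvalue at least $(i\eta)^2$. These projectors may be discontinuous and enter only pointwise estimates.

Choose a continuous $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\eta^2]$ and equals one on $[4\eta^2,\infty)$. By functional calculus, define the continuous fields
$$\Theta=V\max(V^TV,\eta^2)^{-1},\qquad\Xi=\chi(V^TV).$$
The singular value decomposition gives
$$\|\Theta\|\le\eta^{-1},\quad\Theta^TV\Pi_i=\Pi_i,\quad\Xi=\Xi\Pi_1,\quad\Pi_2\Xi=\Pi_2,\quad\|V(1-\Pi_2)\|\le2\eta.\tag{5}$$

*Step 1: derivatives along the target.* Let $R=(Q+\eta^2)^{1/2}$ and $Y=M_\psi VR^{-1}$. By (3), $\|Y\|<1$.

Perform the moves of Lemma 2 on $Y$. For each move $(\gamma,t)$, corrugate $\phi$ along $\theta=\Theta Rt$ with the path $\gamma$, and use the function $a$ supplied by Theorem 1. By (5), $\theta^TV\Pi_1=t^TR\Pi_1$. Hence $(M_\phi V-YR)\Pi_1$, which is initially zero, changes by at most $\delta\|V\|$ per move.

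Let $M=M_\phi$ and $W=YR$ denote the fields after these $K$ moves. For small enough tolerances,
$$W^TW=Q+\eta^2,\qquad\|(MV-W)\Pi_1\|\le\frac{\eta^2}{1+\max_X\|R\|}.\tag{6}$$

The remaining defect is $E=U-V-M^TW$. By (6),
$$\Pi_1V^TE=-\eta^2\Pi_1-\big((MV-W)\Pi_1\big)^TW,$$
which has norm at most $2\eta^2$. The field $E_0=E-\Theta\,\Xi\,V^TE$ is continuous and has tangent columns. By (5), it satisfies
$$\|E-E_0\|\le2\eta,\qquad E_0^TV\Pi_2=0.\tag{7}$$

*Step 2: derivatives across the target.* We keep $E_0$ fixed and remove its columns $\theta=E_0e_j$ for $j=1,\dots,K$ in turn. Let $(M_\circ,W_\circ)$ be the current pair, initially $(M,W)$, and suppose that $W_\circ$ has rank $K$.

Since $k=K+1$, the normalized cross product of the columns of $W_\circ$ is a continuous unit vector $n$ with $n^TW_\circ=0$. Put
$$m=W_\circ(W_\circ^TW_\circ)^{-1}e_j,\qquad b(s)=\sqrt2\cos2\pi s.$$
The function $b$ has mean zero and mean square one. Therefore, for any constant $L>0$,
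$$\gamma=L\,b\,n+(1-b^2)\,m\tag{8}$$
is a path. Corrugate along $\theta$ with this path. With $b$ and $\gamma$ now evaluated at $s=a(x)$, replace $W_\circ$ by
$$W_+=W_\circ+L^{-1}b\,n\,e_j^T.$$
This field again has rank $K$, because $W_+^TW_+\succeq W_\circ^TW_\circ$.

From $m^TW_\circ=e_j^T$ and $m^Tn=0$ we obtain the key cancellation
$$\gamma^TW_+=(1-b^2)e_j^T+b^2e_j^T=e_j^T.$$
Together with (7), it gives
$$\begin{aligned}(M_\circ+\gamma\theta^T)^TW_+&=M_\circ^TW_\circ+\theta e_j^T+L^{-1}b\,M_\circ^Tn\,e_j^T,\\(M_\circ+\gamma\theta^T)V\Pi_2&=M_\circ V\Pi_2.\end{aligned}$$
The field $M_\circ$ is bounded and is fixed before $L$ is chosen. Taking first $L$ large and then the tolerance small thus makes all errors as small as we wish. After $K$ rounds, the final fields $\tilde M=M_\phi$ and $\tilde W$ satisfy
$$\|\tilde W-W\|\le\eta,\quad\|(\tilde M-M)V\Pi_2\|\le\eta,\quad\|\tilde M^T\tilde W-M^TW-E_0\|\le\eta.\tag{9}$$

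*Step 3: the resulting explanation.* We apply (2) with $V'=V\Pi_2$ and $W'=\tilde W$. By (5), (7) and (9),
$$\|U-V'-\tilde M^T\tilde W\|\le2\eta+2\eta+\eta.$$
For the other term, write
$$\tilde W-\tilde MV'=(\tilde W-W)+(W-MV)\Pi_2+(M-\tilde M)V\Pi_2+W(1-\Pi_2).$$
The first three summands have norm at most $\eta$ each, by (6), (9) and $\Pi_2=\Pi_1\Pi_2$. With $\Lambda=\max_X\|U-V\|$, the last one obeys
$$\|W(1-\Pi_2)\|^2=\big\|(1-\Pi_2)\big(V^T(U-V)+\eta^2\big)(1-\Pi_2)\big\|\le2\eta\Lambda+\eta^2.$$
Since $\|V-V'\|\le2\eta$, we conclude that
$$\|V_\phi-V\|\le10\eta+\sqrt{2\eta\Lambda+\eta^2}.$$
This is at most $\epsilon$ for small $\eta$. $\square$

**Intuition:** A tsp-explanation is a direction of steepest ascent, with lengths measured on the data manifold. Tiny pleats make it expensive to move across them and leave movement along them cheap. The explanation therefore follows the pleats. Step 2 makes them so steep that an almost invisible adjustment of $W$ absorbs an entire column of the defect, however many components it has.

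Heatmaps are usually normalized, so only their direction matters.

**Corollary 1.** *Let $K=1$ and $k=2$. Let $\tau$ be a continuous unit tangent field of $S_\psi$ over $X$ with $\tau^T\hat h>0$. Arbitrarily small perturbations of $\psi$ bring the unit-length tsp-explanation uniformly as close as desired to $\tau$ on all $D$ untouched features. The norm of its other two components approaches that of the corresponding components of $\tau$. For $\psi=0$, the relevance of the two new features therefore tends to zero.*

**Proof:** The target $h^t=(\tau^T\hat h)\tau$ makes (4) vanish, so it is admissible with $Q=|M_\psi V|^2$. By Theorem 2 and (1), we can arrange $V_\phi\to V$ and $|W_\phi|\to|M_\psi V|$ uniformly. Normalization preserves these limits, since $|h^t|$ is bounded away from zero on $X$. $\square$

### 2.3 Feature Manipulation: Methods

**Flat Submanifolds and Logistic Regression:** Let $S$ be affine, $\psi=0$, and let $g(x)=w^Tx+c$ be the score before the sigmoid. Then $U=Pw$ is constant. For a constant target $V$ with $Q>0$, the single linear feature
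$$\phi(x)=(U-V)^Tx/\sqrt Q\tag{10}$$
satisfies $M_\phi^TM_\phi V=U-V$, so $V_\phi=V$ exactly. The two features $\epsilon(\cos(\phi/\epsilon),\sin(\phi/\epsilon))$ have the same $M_\phi^TM_\phi$ and achieve this with amplitude $\epsilon$.

**General Case:** The proof of Theorem 2(a) uses only that $U$ is continuous on $X$ and has tangent columns. For a classifier that ignores the redundant features, it therefore applies to the projection of any continuous explanation that gives these features zero relevance.

This covers the projected gradient factors of x$\odot$Grad and of Integrated Gradients, where Anders et al. (2020) use the projector at the data point. For discontinuous explanations, such as gradients of relu networks, Lusin's theorem provides a compact set $X$ of probability arbitrarily close to one on which the result applies.

### 2.4 Feature Manipulation: An Example

**Credit Assessment:** Take the score $g=0.9\,x_{\rm gender}+0.1\,x_{\rm income}$ of Anders et al. (2020). Like them, we treat both features as coordinates of a plane. Lemma 1 gives the following tsp-gradients, with the last two features obtained from (10).

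| Redundant feature | Gender | Income | New feature |
|---|---|---|---|
| none | $0.9$ | $0.1$ | – |
| taxes, $0.4\,x_{\rm income}$ | $0.9$ | $0.086$ | $0.034$ |
| $18\,x_{\rm gender}+x_{\rm income}$ | $0$ | $0.05$ | $0.05$ |
| $90.9\,x_{\rm gender}+0.1\,x_{\rm income}$ | $0$ | $0.099$ | $0.010$ |

The zeros are exact, and the classifier never reads the new feature. With taxes as the new feature, projection reveals the discrimination. In the last two rows, the plain gradient $(0.9,0.1,0)$ reveals it and the projection hides it.

## 3 Robust Explanations

We now examine three responses available to an auditor: restricting the number of redundant features, replacing the projector, and bounding derivatives.

### 3.1 Restricting the Number of Features

In this subsection, we assume that $d\ge2$ and that $U$ has rank $K$ at an interior point $x_0$ of $X$.

**Theorem 3.** *If $k\le K$, there is an admissible target that is not a uniform limit of explanations $V_\phi$, even if $\phi$ may be arbitrarily far from $\psi$.*

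**Proof:** Choose coordinates $y$ on $S$ near $x_0$ with $y_j=g_j+\text{const}$ for $j\le K$ and $y_2(x_0)=1$. On a small compact coordinate ball, let $\rho=C/y_2$ and
$$V=U(1+\rho^2U^TU)^{-1},\qquad T=U^TV.$$
Then $T$ is invertible, $U-V=\rho^2UT$ and $Q=\rho^2T^TT$. The columns of $V$ lie in the range of $U$, so $|Tc|\ge\sigma_{\min}(U)|Vc|$ for all $c\in\mathbb R^K$. Thus (3) holds for large $C$. By (4), multiplying by a cutoff with values in $[0,1]$ preserves admissibility. This extends $V$ from a smaller ball to an admissible target on $X$.

Suppose that $V_{\phi_n}\to V$ uniformly. Adding zero features, we may assume $k=K$. By (1), $W_{\phi_n}^TW_{\phi_n}\to Q$, so the square matrix $W_{\phi_n}$ is eventually invertible near $x_0$. Using (1) again,
$$M_{\phi_n}^TM_{\phi_n}=(U-V_{\phi_n})(W_{\phi_n}^TW_{\phi_n})^{-1}(U-V_{\phi_n})^T\longrightarrow\rho^2UU^T.$$
In other words, the pullbacks of the Euclidean metric under $\phi_n$ converge uniformly near $x_0$ to
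$$C^2\,\frac{dy_1^2+\dots+dy_K^2}{y_2^2}.\tag{11}$$

If $K=1$, then by connectedness $d\phi_n\to C\,dy_1/y_2$ uniformly, after changing the sign of $\phi_n$ where needed. The limit has nonzero integral around a small rectangle in the $(y_1,y_2)$-plane. Each $d\phi_n$ has integral zero, a contradiction.

If $K\ge2$, restrict to the slice through $x_0$ on which $y_{K+1},\dots,y_d$ are constant. There (11) is a hyperbolic metric. The approximating metrics are eventually flat, since $\phi_n$ restricts to a local diffeomorphism into $\mathbb R^K$.

Fix a small radius $r$. For large $n$, the flat $r$-ball about $x_0$ is the image of a Euclidean $r$-ball under the exponential map, which is a local isometry. Its volume is therefore at most the Euclidean one. This bound passes to the limit, but hyperbolic balls have strictly larger volume. $\square$

The tolerance $\epsilon$ in Theorem 2 is also indispensable.

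**Theorem 4.** *If $k<Kd-\binom K2$, there are smooth admissible targets that agree with no $V_\phi$ on any neighborhood of $x_0$. Among targets for which (3) is strict at $x_0$, this holds for almost every Taylor polynomial of sufficiently high order.*

*For $K=1$, the threshold $d$ is locally sharp. If $S$, $g$ and $V$ are real analytic near $x_0$ and $Q(x_0)>0$, then some $\phi$ with $d$ components has $V_\phi=V$ near $x_0$.*

The proof is in Appendix A.4.

### 3.2 Replacing the Projector

The auditor might standardize or whiten the features before projecting, or derive a metric from the data distribution. The next definition includes these options.

**Definition 2.** *A* tangential rule *assigns a tangent vector field to every submanifold of a Euclidean space equipped with a smooth positive probability density and a smooth score. We require only that permuting the features permutes the explanation accordingly.*

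**Theorem 5.** *Let $d\ge3$ and $K=1$, and equip $S$ with a smooth positive probability density. Fix a tangential rule, $\epsilon>0$, and finitely many points of $S$ at which $U\neq0$. There are redundant features $\phi:\mathbb R^D\to\mathbb R^D$ with $|\phi(x)-x|\le\epsilon$ on $S$ such that, at no fewer than half of these points, the first $D$ components $v$ of the rule's explanation on $S_\phi$ satisfy*
$$|v^TU|\le\epsilon\,|v|\,|U|.$$

**Proof:** Center coordinates $y$ at each given point so that $g=y_1+\text{const}$. Replacing $y_2$ by the integral of the density with respect to $y_2$ makes the data distribution equal to $dy$.

Let $H=Cy_1y_3\,\chi(y)$, where the smooth cutoff $\chi$ equals one near the point. Choose the supports for the different points disjoint and of diameter at most $\epsilon$. The field $(\partial_3H)\partial_2-(\partial_2H)\partial_3$ is divergence-free and annihilates $y_1$. Its time-one map $\Psi:S\to S$ therefore preserves the distribution and the score. It moves points by at most $\epsilon$ and fixes the given points, where
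$$d\Psi(z)=z+C\,(z^TU)\,\partial_2.$$

Swapping the two blocks of $D$ features maps $S_\Psi$ to $S_{\Psi^{-1}}$ and respects distributions and scores. If the rule returns $(z,z')$ on $S_\Psi$ at a given point, it thus returns $(z',z)$ on $S_{\Psi^{-1}}$. Tangency gives $z'=d\Psi(z)$. Consequently $z'^TU=z^TU$ and
$$C\,|z^TU|\,|\partial_2|=|z'-z|\le2\max(|z|,|z'|).$$
For $C\ge2/(\epsilon|U||\partial_2|)$, the longer of $z$ and $z'$ satisfies the claimed inequality. Hence one of $\Psi$ and $\Psi^{-1}$ works for at least half of the points. Extend it smoothly to $\mathbb R^D$. $\square$

### 3.3 Bounding Derivatives

Apply (2) with $(V',W')=(V_\psi,W_\psi)$. Since $\|V_\psi\|\le\|U\|$ and $\|W_\psi\|\le\frac12\|U\|$, we obtain
$$\|V_\phi-V_\psi\|\le\|M_\phi-M_\psi\|\,\|U\|.$$
Tsp-explanations are therefore stable if the auditor can verify the *derivatives* of the redundant features against a trusted definition. By Theorem 2, verifying their *values* to any fixed precision is not enough.

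## 4 Conclusion

Tangent-space projection protects against a dishonest model, provided that the features are honest. An adversary who controls $K+1$ redundant features, even within an arbitrarily small tolerance, is limited only by tangency and by the pointwise inequality (4). This number of features is optimal and does not depend on the dimension of the data.

Our results concern the exact projector. The features of Theorem 2 oscillate quickly, and a tangent estimator that averages over many oscillations need not see them. We give no bound on the sample size at which they are resolved. The linear attack (10) has no such limitation. It remains to quantify the trade-off between resolution and manipulability, and to study on-manifold methods whose output is not a tangent vector, such as conditional Shapley values.

## A Proofs

### A.1 Theorem 1

The first part below is the classical corrugation formula. For the parabolic path (8), it produces the Kuiper-type profile also used by Lewicka & Pakzad (2017). Let $\mathbb T=\mathbb R/\mathbb Z$.

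**Constant direction.** Let $\ell\in\mathbb R^D$, and let $\beta:X\times\mathbb T\to\mathbb R^k$ be continuous with mean zero in its second argument. By the Stone–Weierstrass theorem, approximate $\beta$ uniformly by a smooth $\tilde\beta$ on $\mathbb R^D\times\mathbb T$. After subtracting its mean, $\tilde\beta$ has mean zero too.

Then $\Gamma(x,\omega)=\int_0^\omega\tilde\beta(x,s)\,ds$ is periodic in $\omega$. On $X$, the map $\xi(x)=\lambda^{-1}\Gamma(x,\lambda\ell^Tx)$ satisfies
$$\xi=O(\lambda^{-1}),\qquad d\xi=\tilde\beta(x,\lambda\ell^Tx)\,\ell^T+O(\lambda^{-1}).$$
For any $\delta'>0$, we thus obtain $\lambda$ and $\xi$ with
$$|\xi|\le\delta',\qquad\|d\xi-\beta(x,\lambda\ell^Tx)\,\ell^T\|\le\delta'.\tag{12}$$

**Variable direction.** Let $\delta_1>0$. Cover $X$ by open cubes $B_1,\dots,B_N$ of side $2h$, centered at distinct points of $h\mathbb Z^D$. Each point lies in at most $2^D$ of them. For small $h$, there are vectors $\ell_i$ with $|\theta-\ell_i|\le\delta_1$ on $B_i\cap X$. Let $(\chi_i)$ be a partition of unity on $X$ subordinate to this cover.

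For $\omega$ uniformly distributed on $\mathbb T^N$, define
$$\sigma(x,\omega)=\sum_i\chi_i(x)\cos2\pi\omega_i,\qquad F(x,r)=\Pr\big(\sigma(x,\omega)\le r\big).$$
At each $x$ some $\chi_i(x)$ is positive, so $\sigma(x,\cdot)$ has no atoms. By dominated convergence, $F$ is jointly continuous. Hence $\alpha(x,\omega)=F(x,\sigma(x,\omega))$ is continuous and, for each $x$, uniformly distributed on $[0,1]$.

Let $\bar\gamma_i$ be the average of $\gamma(x,\alpha(x,\omega))$ over $\omega_{i+1},\dots,\omega_N$. Then $\bar\gamma_0=0$. The continuous functions
$$\beta_i(x,\omega_1,\dots,\omega_i)=\bar\gamma_i-\bar\gamma_{i-1}$$
sum to $\gamma(x,\alpha(x,\omega))$. Each has mean zero in $\omega_i$ and is bounded by $2\max|\gamma|$. Moreover $\beta_i=0$ for $x\notin B_i$, since $\alpha$ then does not depend on $\omega_i$.

For $i=1,\dots,N$ in turn, apply (12) with $\ell=\ell_i$ and $\delta'=\delta/(2N)$ to
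$$(x,\omega_i)\mapsto\beta_i(x,\lambda_1\ell_1^Tx,\dots,\lambda_{i-1}\ell_{i-1}^Tx,\omega_i).$$
This yields $\lambda_i$ and $\xi_i$. Set $\xi=\sum_i\xi_i$ and $a(x)=\alpha(x,\lambda_1\ell_1^Tx,\dots,\lambda_N\ell_N^Tx)$. Then $|\xi|\le\delta$ and
$$\|d\xi-\gamma(x,a(x))\theta^T\|\le\tfrac\delta2+2^{D+1}\delta_1\max|\gamma|.$$
It remains to have chosen $\delta_1$ small enough. $\square$

### A.2 Lemma 2

We show by induction that, after $j$ moves,
$$Y=O\begin{pmatrix}1_j&0\\0&Z\end{pmatrix}O'^T.$$
Here $O,O'$ are continuous orthogonal matrix fields, and $Z$ has size $(r+1)\times r$ with $r=K-j$ and $\|Z\|<1$. The case $j=0$ is the hypothesis, and $j=K$ is the claim.

Let $r\ge1$. Adding a path $\gamma_0$ to the first column of $Z$ is a move, with $\gamma=O\binom{0}{\gamma_0}$ and $t=O'e_{j+1}$.

Write $Z=(z\,|\,Z_*)$ and let $\Sigma=(1-Z_*Z_*^T)^{1/2}$, which is positive definite. From $ZZ^T\prec1$ it follows that $y=\Sigma^{-1}z$ lies in the open unit ball of $\mathbb R^{r+1}$.

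For any point $y=(y',y'')\in\mathbb C\times\mathbb R^{r-1}$ of this ball, put $\rho=\sqrt{1-|y''|^2}$ and
$$\zeta(y,s)=\left(\rho\,\frac{\rho e^{2\pi is}+y'}{\rho+\overline{y'}e^{2\pi is}},\ y''\right).$$
This is a unit vector depending continuously on $(y,s)$. By the mean value property of holomorphic functions, its mean over $s\in[0,1]$ is $y$. Thus $\gamma_0=\Sigma\,\zeta(y,s)-z$ is a path.

The corresponding move turns $Z$ into $Z_+=(\Sigma\zeta\,|\,Z_*)$, where now $\zeta=\zeta(y(x),a(x))$. We have
$$1-Z_+Z_+^T=\Sigma\,(1-\zeta\zeta^T)\,\Sigma.$$
This matrix is positive semidefinite with a one-dimensional kernel. So one singular value of $Z_+$ equals one and all others are smaller. Its left and right singular vectors are
$$p=\frac{\Sigma^{-1}\zeta}{|\Sigma^{-1}\zeta|},\qquad q=Z_+^Tp.$$

Both are null-homotopic maps from $X$ to spheres. The vector $q$ has first component $1/|\Sigma^{-1}\zeta|>0$ and so stays in a hemisphere. The map $p$ is homotopic to $\zeta$ by normalizing $((1-u)\Sigma^{-1}+u)\zeta$ for $u\in[0,1]$. In turn, $\zeta$ factors through the product of a ball and an interval, which is contractible.

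By homotopy lifting, $p$ and $q$ are the first columns of continuous orthogonal matrix fields. In these frames, $Z_+$ is block diagonal, with first block $1$ and second block of norm less than one. This completes the induction. $\square$

### A.3 Theorem 2(b)

Let $\phi_n\to\psi$ and $V_{\phi_n}\to V$ uniformly on $X$. By (1), $Q_n=W_{\phi_n}^TW_{\phi_n}$ converges uniformly to $Q$, so $Q$ is symmetric and positive semidefinite.

Fix $c\in\mathbb R^K$ and an interior point $x$ of $X$. The fields $V_{\phi_n}c$ are uniformly bounded. They therefore have integral curves $\sigma_n:[0,t_0]\to X$ starting at $x$, with $t_0>0$ independent of $n$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to an integral curve $\sigma$ of $Vc$.

The derivative of $\phi_n\circ\sigma_n$ is $W_{\phi_n}c$, whose norm is $\sqrt{c^TQ_nc}$. Integrating and passing to the limit gives
$$|\psi(\sigma(t))-\psi(x)|\le\int_0^t\sqrt{c^TQ(\sigma(s))\,c}\;ds.$$
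Dividing by $t$ and letting $t\to0$ yields $|M_\psi Vc|^2\le c^TQc$ at $x$. By continuity, (3) holds on all of $X$. $\square$

### A.4 Theorem 4

Both parts adapt classical arguments for isometric immersions (see Gromov, 1986).

**Lower bound.** Near $x_0$, the matrix $U$ has rank $K$. Hence $V\mapsto V^TU-U^TV$ maps the matrices with tangent columns onto the antisymmetric $K\times K$ matrices. Its kernel is a smooth vector bundle of rank $r=Kd-\binom K2$. By (1), every $V_\phi$ is a section of this bundle.

The order-$m$ Taylor polynomials of sections at $x_0$ form a space of dimension $r\binom{d+m}{d}$. That of $V_\phi$ is a smooth function of the order-$(m+1)$ Taylor polynomial of $\phi|_S$, which has $k\binom{d+m+1}{d}$ coefficients. The ratio of the second dimension to the first tends to $k/r<1$. For large $m$, the attainable polynomials therefore form a set of measure zero.

The polynomials for which (3) is strict at $x_0$ form an open set. It is nonempty, as $V=sU$ shows for small $s>0$. After multiplication by a cutoff, each of them defines a smooth admissible target on $X$.

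**Sharpness for $K=1$.** Since $Q(x_0)>0$, we have $V(x_0)\ne0$. Choose analytic coordinates $(t,y_1,\dots,y_{d-1})$ centered at $x_0$ with $V=\partial_t$. Let $b_i=(U-V)^T\partial_i$. The equation $V_\phi=V$ is equivalent to $M_\phi^TM_\phi V=U-V$, that is, to
$$|\partial_t\phi|^2=Q,\qquad\partial_t\phi\cdot\partial_i\phi=b_i\quad(i=1,\dots,d-1).\tag{13}$$

Prescribe $\phi(0,y)=(Cy,0)\in\mathbb R^d$, with $C^2Q>|b|^2$ at $x_0$. At $x_0$, the system (13) is solved by
$$\partial_t\phi=\Big(b/C,\ \sqrt{Q-|b|^2/C^2}\Big).$$
Its Jacobian with respect to $\partial_t\phi$ has the linearly independent rows $2\partial_t\phi,\partial_1\phi,\dots,\partial_{d-1}\phi$. By the analytic implicit function theorem, (13) locally takes the form $\partial_t\phi=F(t,y,\partial_y\phi)$ with $F$ analytic. The Cauchy–Kovalevskaya theorem gives a solution near $x_0$. After shrinking the neighborhood, this solution extends smoothly to $\mathbb R^D$. $\square$
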